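\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}

\title{Controlling Checkpoint Update Probabilities by the Slope of the Momentum Parameters: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence and complexity theorems of Liu, Guo and Han for single-loop accelerated variance reduction on composite convex finite sums. Their algorithm and parameters are unchanged, and every growth exponent $\alpha\in[0,1]$ and every mini-batch size is covered. The proof rests on two properties of the momentum sequence: $\alpha_t$ increases by at most $1/3$ per step, and $\alpha_t/t$ never increases. One chain of inequalities then shows that the checkpoint probabilities are well defined, gives the growth of the Lyapunov weight, and bounds the cost of an iteration. This replaces the derivative estimates and nested case distinctions of the original analysis. The argument also removes a logarithmic factor from the stated complexity and applies to other momentum sequences.
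\end{abstract}

\noindent\textbf{Keywords:} finite sums, variance reduction, single-loop acceleration, momentum schedules

\noindent\textbf{Mathematics Subject Classification:} 90C15, 90C25, 68Q25

\section{Introduction}

This article concerns the composite problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d}F(x):=f(x)+l(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with smooth convex components $f_i$ and a convex regularizer $l$. Strong convexity is not assumed. The cost of a method is the number of component gradients it evaluates, and the worst-case lower bound for accuracy $\epsilon$ is $\Omega(n+\sqrt{n/\epsilon})$ \cite{WS}.

Variance reduction (VR) methods of SVRG type \cite{JZ} correct sampled gradients by a full gradient stored at a checkpoint, which an outer loop renews. SVRG$^{++}$ \cite{AY} solves \eqref{problem} at cost $\cO(n\log(1/\epsilon)+1/\epsilon)$. Katyusha \cite{AZ} combines VR with acceleration by pulling the query point towards the checkpoint. Varag \cite{LLZ} uses this idea to reach $\cO(n\min\{\log n,\log(1/\epsilon)\}+\sqrt{n/\epsilon})$.

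Single-loop methods renew the checkpoint by a coin toss \cite{HLLM,KHR}. Accelerated versions for \eqref{problem} with a constant probability were studied by Kulunchakov and Mairal \cite{KM} and by Driggs et al.\ \cite{DES}. Varying probabilities occur in Li's ANITA/SIFAR \cite{Li}, whose general convex analysis is disputed in \cite{LGH}, and in the method of Zhou et al.\ \cite{ZTSC}, which attains the complexity of Varag for $l\equiv0$.

Liu, Guo and Han \cite{LGH} express the probability through the momentum parameters $\alpha_t$, which grow like $t^\alpha$. Their main theorems give the rate $\cO(T^{-1-\alpha})$, together with a cost per iteration that increases with $\alpha$. The earlier works treat other algorithms and do not give this family of bounds, and the proof in \cite{LGH} is the only one known to us. Most of it is devoted to scalar estimates. Showing that the probabilities lie in $[0,1]$ takes a monotonicity argument on each of several ranges of $\alpha$. The rate takes a second argument, and the total cost takes a further division into cases.

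Our contributions are the following.
\begin{itemize}
\item We obtain well-definedness, the growth of the Lyapunov weight and the per-iteration cost from one chain of inequalities, \eqref{chain} below. The exponent $\alpha$ does not occur in it.
\item We prove Lemma 1, Theorems 1 and 2, and Corollaries 1 and 2 of \cite{LGH} for the original parameters, without using any result of that paper. For $\alpha=1$ the term $\sqrt{n/\epsilon}$ carries no logarithm.
\item As a by-product, an affine momentum sequence is near-optimal for every mini-batch size $b\le\sqrt n$, with no knowledge of $\epsilon$.
\end{itemize}
The algorithm and the Lyapunov function are those of \cite{LGH}. For a single iteration we use the standard lower-model argument, as in Tseng \cite{Ts} and Varag \cite{LLZ}, with the variance bound of Allen-Zhu \cite{AZ}. These steps are proved in full, but the new part is the treatment of the parameters and of the cost.

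Sections \ref{sec:notation} and \ref{sec:framework} fix the setting and the algorithm. Section \ref{sec:results} states and discusses the results, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:lemma}--\ref{app:cost} contain the proofs, and Appendix \ref{app:compare} compares them with the original ones.

\section{Notations and Assumptions}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\E_t$ for expectation given all random choices made before iteration $t$. We work under the assumptions of \cite{LGH}.

\medskip
\noindent\textbf{A1} $F$ has a minimizer $x^*$, with finite value $F^*$.

\noindent\textbf{A2} For some $L>0$ and all $i,u,x$, we have $f_i(u)\le f_i(x)+\langle\nabla f_i(x),u-x\rangle+\frac L2\|u-x\|^2$.

\noindent\textbf{A3} Each $f_i$ is convex.

\noindent\textbf{A4} $l$ is convex and lower semicontinuous, and its proximal map is available.
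\medskip

A random point $x$ is $\epsilon$-accurate if $\E[F(x)-F^*]\le\epsilon$. Each component gradient costs one incremental first-order oracle (IFO) call, and $C_{\rm comp}$ counts the calls needed to reach such a point. For $\epsilon\in(0,1)$ put\footnote{The bounds in \cite{LGH} are written with $\min\{\log n,\log(1/\epsilon)\}$, which is within a factor $4$ of $\Lambda$ when $n\ge2$ and $\epsilon\le1/2$. The added $1$ accounts for the initial full gradient, whose cost does not vanish as $\epsilon\to1$.}
\[
m=\min\{n,\lceil1/\epsilon\rceil\},\qquad \Lambda=1+\log m .
\]

\section{The Acceleration Framework}\label{sec:framework}

The parameters are a mini-batch size $b\in[n]$, positive numbers $c,\eta,\tilde\alpha_0$, and a positive sequence $\{\alpha_t\}_{t\ge0}$. They determine $\xi=1/(bc)$, $\tau_t=1/\alpha_t$, $\theta_t=1-\xi-\tau_t$, and
\begin{equation}\label{defBp}
B_t=\tilde\alpha_0+\alpha_0^2-\alpha_t^2+\sum_{j=1}^t\alpha_j\quad(t\ge0),\qquad
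p_t=\frac{\alpha_{t-1}^2-\alpha_t^2+\alpha_t+\xi\alpha_t^2}{B_t}\quad(t\ge1).
\end{equation}

\begin{algorithm}[h]
\caption{The single-loop method of Liu, Guo and Han \cite{LGH}}\label{alg}
\begin{algorithmic}
\REQUIRE $w_1=y_1=z_1\in\operatorname{dom}l$
\FOR{$t=1,2,\dots$}
\STATE $x_{t+1}=\tau_tz_t+\xi w_t+\theta_ty_t$
\STATE Draw $J_t$ uniformly among the $b$-element subsets of $[n]$
\STATE $\tilde g_{t+1}=\frac1b\sum_{j\in J_t}\big(\nabla f_j(x_{t+1})-\nabla f_j(w_t)\big)+\nabla f(w_t)$
\STATE $z_{t+1}=\arg\min_u\big\{\langle\tilde g_{t+1},u\rangle+l(u)+\frac1{2\alpha_t\eta}\|u-z_t\|^2\big\}$
\STATE $y_{t+1}=x_{t+1}+\tau_t(z_{t+1}-z_t)$
\STATE $w_{t+1}=y_t$ with probability $p_t$, and $w_{t+1}=w_t$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

All draws in Algorithm \ref{alg} are independent. The gradient $\nabla f(w_1)$ costs $n$ calls, and iteration $t$ costs at most $2b+np_t$ calls in expectation. The formula for $p_t$ can be rewritten in two ways:
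\begin{equation}\label{balance}
p_tB_t=\alpha_{t-1}^2-\theta_t\alpha_t^2,\qquad (1-p_t)B_t=B_{t-1}-\xi\alpha_t^2 .
\end{equation}
To interpret them, give $y_t$ the weight $\alpha_{t-1}^2$ and $w_t$ the weight $B_{t-1}$. Forming $y_{t+1}$ uses up $\theta_t\alpha_t^2$ of the first weight and $\xi\alpha_t^2$ of the second. The new checkpoint is drawn in proportion to what remains.

The choice made in \cite{LGH}, which we call the \emph{power schedule} with exponent $\alpha\in[0,1]$, is
\begin{equation}\label{power}
\alpha_t=\begin{cases}6,&t\le16,\\ a_\alpha t^\alpha,&t\ge17,\end{cases}
\qquad
a_\alpha=\begin{cases}
6,&\alpha=0,\\
1+\sqrt2/4,&0<\alpha\le1/2,\\
1/3,&1/2<\alpha\le3/4,\\
\frac14(17/16)^{\alpha-1},&3/4<\alpha\le1,
\end{cases}
\end{equation}
together with $c=1+\max\{2,\,b^{-1}\max\{6/5,(1-\alpha_{17}^{-1})^{-1}\}\}$ and any $\tilde\alpha_0\ge\xi\alpha_1^2$.

\section{Main Results and Related Discussions}\label{sec:results}

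Very little of \eqref{power} is needed. Call the parameters \emph{admissible} if $\xi\le1/3$, $\tilde\alpha_0\ge\xi\alpha_1^2$, and for all $t\ge1$ we have $\theta_t>0$ and
\begin{equation}\label{slope}
\alpha_t-\alpha_{t-1}\le\frac13,\qquad \frac{\alpha_{t+1}}{t+1}\le\frac{\alpha_t}{t}.
\end{equation}
In particular, $\tau_t,\xi,\theta_t$ then lie in $(0,1)$ and sum to one.

\begin{lemma}\label{lem:par}
\textup{(i)} For admissible parameters and every $t\ge1$,
\[
B_t\ge\frac{t\alpha_t}{6},\qquad 0\le p_t\le1,\qquad\text{and}\qquad
p_t\le\frac{6(1+\xi\alpha_t)}{t}\ \text{ if }\alpha_{t-1}\le\alpha_t .
\]
\textup{(ii)} For all $\alpha\in[0,1]$ and $b\in[n]$, the power schedule is admissible, with $3\le c\le5$ and $t^\alpha/5\le\alpha_t\le6t^\alpha$ for $t\ge1$.
\end{lemma}

Part (i) comes from the chain
\begin{equation}\label{chain}
B_t-B_{t-1}\ \ge\ \frac{\alpha_t}{3}\ \ge\ \xi(\alpha_{t+1}^2-\alpha_t^2),\qquad t\ge1.
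\end{equation}
Comparing its two ends keeps $p_t$ at most one. Its middle term makes $B_t$ grow, and a large $B_t$ means both a small error and few checkpoint updates.

\begin{theorem}\label{thm:conv}
Let the parameters be admissible, let $\eta\le1/((c+1)L)$, and define for $t\ge0$
\[
\cL_{t+1}=\alpha_t^2\,\E[F(y_{t+1})-F^*]+B_t\,\E[F(w_{t+1})-F^*]+\frac1{2\eta}\E\|z_{t+1}-x^*\|^2 .
\]
Then for every $T\ge1$,
\[
\cL_{T+1}\le\cL_1=\alpha_0^2[F(y_1)-F^*]+\tilde\alpha_0[F(w_1)-F^*]+\frac1{2\eta}\|z_1-x^*\|^2 .
\]
\end{theorem}

For the power schedule this is exactly \cite[Theorem 1]{LGH}. As in that paper, $\cL_1$ is treated as a constant in complexity bounds. For example, the power schedule with $\tilde\alpha_0=36$ and the largest step size has $\cL_1\le72[F(w_1)-F^*]+3L\|w_1-x^*\|^2$. The implied constants in the next theorem depend only on an upper bound for $\cL_1$, so they are uniform in $n,b,\alpha,\epsilon$.

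\begin{theorem}\label{thm:cost}
Use the power schedule with $\alpha\in[0,1]$, $b\in[n]$ and $\eta\le1/((c+1)L)$. For all $T\ge1$,
\begin{equation}\label{rates}
\E[F(w_{T+1})-F^*]\le\frac{30\cL_1}{T^{1+\alpha}},\qquad
\E[F(y_{T+1})-F^*]\le\frac{25\cL_1}{T^{2\alpha}} .
\end{equation}
Iteration $t\ge1$ makes at most $2b+17n/t+12n/(bt^{1-\alpha})$ IFO calls in expectation. For $\epsilon\in(0,1)$,
\begin{align}
\E C_{\rm comp}&=\cO\Big(\frac{b}{\epsilon^{1/(1+\alpha)}}+n\Lambda\Big)&&\text{if }m^\alpha\le2,\label{small}\\
\E C_{\rm comp}&=\cO\Big(\frac{b}{\epsilon^{1/(1+\alpha)}}+n\Lambda+\frac1\alpha\cdot\frac{n}{b\,\epsilon^{\alpha/(1+\alpha)}}\Big)&&\text{if }\alpha>0.\label{large}
\end{align}
Consequently, for every $\alpha\in[0,1]$,
\begin{equation}\label{all}
\E C_{\rm comp}=\cO\Big(\frac{b}{\epsilon^{1/(1+\alpha)}}+\Big(n+\frac{n}{b\,\epsilon^{\alpha/(1+\alpha)}}\Big)\Lambda\Big).
\end{equation}
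\end{theorem}

Theorem 2 of \cite{LGH} asserts \eqref{small} for $0<\alpha\le\min\{\hat\alpha,1/10\}$, where $\hat\alpha=\log2/\log m$, and \eqref{all} for larger $\alpha$. Since $\alpha\le\hat\alpha$ means $m^\alpha\le2$, both assertions are contained in Theorem \ref{thm:cost}. The threshold $1/10$ is not needed. The two near-optimality statements of \cite{LGH} follow by substitution.

\begin{corollary}\label{cor:one}
In Theorem \ref{thm:cost} let $b=1$. If $n\ge1/\epsilon$, then $\alpha=0$ gives $\E C_{\rm comp}=\cO(n\Lambda)$. If $n<1/\epsilon$, then for fixed $C_1,C_2\ge1$ there is an $\alpha\in[0,1]$ with
\begin{equation}\label{choice}
C_2^{-1}\sqrt{n/\epsilon}\le\epsilon^{-1/(1+\alpha)}\le C_1\sqrt{n/\epsilon},
\end{equation}
and every such $\alpha$ gives $\E C_{\rm comp}=\cO((n+\sqrt{n/\epsilon})\Lambda)$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{small}. If $n<1/\epsilon$, the middle term of \eqref{choice} ranges over $[\epsilon^{-1/2},\epsilon^{-1}]$, which contains $\sqrt{n/\epsilon}$. Its product with $n\epsilon^{-\alpha/(1+\alpha)}$ is $n/\epsilon$, so \eqref{choice} gives $n\epsilon^{-\alpha/(1+\alpha)}\le C_2\sqrt{n/\epsilon}$. Now apply \eqref{all}.
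\end{proof}

Solving \eqref{choice} for $\alpha$ yields the interval $[\Delta_1,\Delta_2]$ from which \cite{LGH} selects its exponents. Taking $\alpha=1$ in \eqref{rates} and \eqref{large} gives the second statement.

\begin{corollary}\label{cor:two}
In Theorem \ref{thm:cost} let $\alpha=1$ and let $b$ be of order $\sqrt n$. Then $\E F(w_t)$ and $\E F(y_t)$ tend to $F^*$, and for both sequences $\E C_{\rm comp}=\cO(n\Lambda+\sqrt{n/\epsilon})$.
\end{corollary}

Corollary \ref{cor:one} needs $\epsilon$ in advance, and Corollary \ref{cor:two} needs large mini-batches. Another admissible sequence avoids both requirements. It gives Algorithm \ref{alg} the order of complexity known for the methods of \cite{LLZ,ZTSC}.

\begin{corollary}\label{cor:three}
Let $1\le b\le\sqrt n$, $\alpha_t=2+b^2t/(3n)$, $c=3$, $\tilde\alpha_0=2$ and $\eta=1/(4L)$. Then $\E C_{\rm comp}=\cO(n\Lambda+\sqrt{n/\epsilon})$ for all $\epsilon\in(0,1)$.
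\end{corollary}

\begin{proof}
The parameters are admissible, since \eqref{slope} holds, $\xi\le1/3$, $\xi+\tau_t\le5/6$ and $\xi\alpha_1^2\le49/27$. Lemma \ref{lem:par}(i) gives $B_T\ge T/3+b^2T^2/(18n)$ and $p_t\le10/t+b/n$. Put $K=1+30\cL_1$ and $T=\lceil\min\{K/\epsilon,\,b^{-1}\sqrt{Kn/\epsilon}\}\rceil$. By Theorem \ref{thm:conv}, $w_{T+1}$ is $\epsilon$-accurate. Its expected cost is at most $n+3bT+10n\sum_{t\le T}1/t$, and estimate \eqref{sum} of Appendix \ref{app:cost} with $\beta=0$ finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a nondecreasing admissible momentum sequence, Algorithm \ref{alg} has error $\cO(1/(t\alpha_t))$ and renews its checkpoint with probability $\cO((1+\xi\alpha_t)/t)$. Both bounds come from the same lower bound on $B_t$. The trade-off between acceleration and variance reduction found by Liu, Guo and Han is obtained by inserting $\alpha_t\asymp t^\alpha$.

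\appendix

\section{Proof of Lemma \ref{lem:par}}\label{app:lemma}

(i) Let $t\ge1$. The first condition in \eqref{slope}, with $\alpha_t>1$ and $\xi\le1/3$, gives
\[
\alpha_t^2-\alpha_{t-1}^2\le2\alpha_t(\alpha_t-\alpha_{t-1})\le\tfrac23\alpha_t,
\qquad
\xi(\alpha_{t+1}^2-\alpha_t^2)\le\xi\big(\tfrac23\alpha_t+\tfrac19\big)\le\tfrac13\alpha_t .
\]
Since $B_t-B_{t-1}=\alpha_t-(\alpha_t^2-\alpha_{t-1}^2)$, this proves \eqref{chain}. The second condition in \eqref{slope} gives $\alpha_j\ge j\alpha_t/t$ for $1\le j\le t$, so
\[
B_t\ge\tilde\alpha_0+\frac13\sum_{j=1}^t\alpha_j\ge\frac{t\alpha_t}{6}.
\]
By \eqref{chain}, the sequences $B_t$ and $B_t-\xi\alpha_{t+1}^2$ are nondecreasing, and the latter starts at $\tilde\alpha_0-\xi\alpha_1^2\ge0$. Thus $0\le B_{t-1}-\xi\alpha_t^2\le B_t$, which by \eqref{balance} says that $p_t\in[0,1]$. If $\alpha_{t-1}\le\alpha_t$, then \eqref{defBp} gives $p_t\le(\alpha_t+\xi\alpha_t^2)/B_t\le6(1+\xi\alpha_t)/t$.

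(ii) For $\alpha=0$ the sequence is constant and \eqref{slope} holds. For $\alpha>0$, the three remaining lines of \eqref{power} place $\alpha_{17}$ in $[1.35,5.59]$, $[1.37,2.80]$ and $[32/17,17/4]$ respectively, so
\[
4/3\le\alpha_{17}\le17/3<6 .
\]
Hence $\alpha_0,\dots,\alpha_{17}$ is nonincreasing. For $t\ge17$ the ratio $\alpha_t/t=a_\alpha t^{\alpha-1}$ is nonincreasing, and therefore $\alpha_{t+1}-\alpha_t\le\alpha_t/t\le\alpha_{17}/17\le1/3$. This proves \eqref{slope}.

For every $\alpha$ we have $\alpha_t\ge\alpha_{17}\ge4/3$. The definition of $c$ then gives $3\le c\le5$, hence $\xi\le1/(3b)$, and also $\xi<1-\alpha_{17}^{-1}\le1-\tau_t$. Finally, $t^\alpha/5\le\alpha_t\le6t^\alpha$ follows from $1/5\le a_\alpha\le6$ when $t\ge17$, and from $1\le t^\alpha\le16$ when $1\le t\le16$. \qed

\section{The Variance of the Gradient Estimator}\label{app:var}

Fix $t$, condition on the past, and abbreviate $(x,y,z,w)=(x_{t+1},y_t,z_t,w_t)$. Define
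\[
e=\tilde g_{t+1}-\nabla f(x),\qquad M(u)=f(x)+\langle\nabla f(x),u-x\rangle+l(u).
\]
The function $M$ is convex, and A2 and A3 give
\begin{equation}\label{model}
M(u)\le F(u)\le M(u)+\tfrac L2\|u-x\|^2 .
\end{equation}
We need the bound of \cite{AZ} for sampling without replacement.

\begin{lemma}\label{lem:var}
$\E_te=0$ and $\E_t\|e\|^2\le\frac{2L}{b}\,(F(w)-M(w))$.
\end{lemma}

\begin{proof}
Put $X_j=\nabla f_j(x)-\nabla f_j(w)$ and $v_j=X_j-\frac1n\sum_iX_i$. Then $e=\frac1b\sum_{j\in J_t}v_j$ and $\sum_jv_j=0$, so $\E_te=0$. All pairs $i\ne j$ lie in $J_t$ with the same probability, and $\sum_{i\ne j}\langle v_i,v_j\rangle=-\sum_j\|v_j\|^2\le0$. Dropping the cross terms therefore gives
\[
\E_t\|e\|^2\le\frac1{bn}\sum_j\|v_j\|^2\le\frac1{bn}\sum_j\|X_j\|^2 .
\]
The function $\phi_j(u)=f_j(u)-f_j(x)-\langle\nabla f_j(x),u-x\rangle$ is nonnegative, satisfies A2, and has gradient $-X_j$ at $w$. Hence $0\le\phi_j(w+X_j/L)\le\phi_j(w)-\|X_j\|^2/(2L)$. The lemma follows because $\frac1n\sum_j\phi_j(w)=F(w)-M(w)$.
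\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Subtract a constant from $l$ so that $F^*=0$. Keep the notation of Appendix \ref{app:var}, and put $a=\alpha_t$, $s=z_{t+1}-z$ and $R(u)=\|u-x^*\|^2/(2\eta)$. The point
\[
y_{t+1}=x+s/a=\tau_tz_{t+1}+\xi w+\theta_ty
\]
is a convex combination. So each iterate lies in $\operatorname{dom}l$, and since it takes finitely many values, all expectations are finite. By \eqref{model} and the convexity of $M$,
\begin{equation}\label{upper}
a^2F(y_{t+1})\le aM(z_{t+1})+\xi a^2M(w)+\theta_ta^2F(y)+\tfrac L2\|s\|^2 .
\end{equation}
The point $z_{t+1}$ minimizes $aM(u)+a\langle e,u-z\rangle+\|u-z\|^2/(2\eta)$. This function is $1/\eta$-strongly convex, so its value at $x^*$ exceeds its minimum by at least $R(z_{t+1})$. As $M(x^*)\le0$,
\begin{equation}\label{prox}
aM(z_{t+1})+a\langle e,s\rangle+\tfrac1{2\eta}\|s\|^2+R(z_{t+1})\le a\langle e,x^*-z\rangle+R(z).
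\end{equation}
Add \eqref{upper} and \eqref{prox}, and use $1/\eta-L\ge cL$ together with $-a\langle e,s\rangle-\frac{cL}2\|s\|^2\le\frac{a^2}{2cL}\|e\|^2$:
\[
a^2F(y_{t+1})+R(z_{t+1})\le\theta_ta^2F(y)+\xi a^2M(w)+R(z)+a\langle e,x^*-z\rangle+\frac{a^2}{2cL}\|e\|^2 .
\]
By Lemma \ref{lem:var}, the last two terms together have conditional mean at most $\xi a^2(F(w)-M(w))$. This gives the first line below. The second is the checkpoint rule, written by means of \eqref{balance}:
\begin{align*}
\E_t\big[a^2F(y_{t+1})+R(z_{t+1})\big]&\le\theta_ta^2F(y)+\xi a^2F(w)+R(z),\\
\E_t\big[B_tF(w_{t+1})\big]&=(\alpha_{t-1}^2-\theta_ta^2)F(y)+(B_{t-1}-\xi a^2)F(w).
\end{align*}
Adding them and taking expectations gives $\cL_{t+1}\le\cL_t$ for every $t\ge1$. \qed

\section{Proof of Theorem \ref{thm:cost}}\label{app:cost}

Lemma \ref{lem:par} gives $B_T\ge T^{1+\alpha}/30$ and $\alpha_T^2\ge T^{2\alpha}/25$, so \eqref{rates} follows from Theorem \ref{thm:conv}. The per-iteration bound follows from
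\[
p_t\le\frac{17}{t}+\frac{12}{b}\,t^{\alpha-1}.
\]
For $t\le17$ this holds because $p_t\le1$. For $t>17$ it is Lemma \ref{lem:par}(i), with $\alpha_{t-1}\le\alpha_t\le6t^\alpha$ and $\xi\le1/(3b)$.

Put $K=1+30\cL_1$. For any integer $1\le T\le2K/\epsilon$ and any $\beta\in[0,1]$, set $N=\min\{n,T\}$, so that $N\le2Km$. Then
\begin{equation}\label{sum}
\sum_{t=1}^Tnt^{\beta-1}\le N^\beta\big(n(1+\log N)+T\big)=\cO\big(m^\beta(n\Lambda+T)\big).
\end{equation}
Indeed, a term with $t\le N$ is at most $N^\beta n/t$. A term with $t>N$ occurs only if $N=n$, and is then at most $N^\beta$.

Now take $T=\lceil(K/\epsilon)^{1/(1+\alpha)}\rceil\le2K\epsilon^{-1/(1+\alpha)}$. By \eqref{rates}, $w_{T+1}$ is $\epsilon$-accurate. Summing the costs and using \eqref{sum} with $\beta=0$,
\[
\E C_{\rm comp}\le n+\sum_{t=1}^T(2b+np_t)\le\cO(bT+n\Lambda)+\frac{12}{b}\sum_{t=1}^Tnt^{\alpha-1}.
\]
If $m^\alpha\le2$, then \eqref{sum} with $\beta=\alpha$ absorbs the last sum into the first term, which proves \eqref{small}. If $\alpha>0$, that sum is at most $n\int_0^Tu^{\alpha-1}\,du=nT^\alpha/\alpha$, which proves \eqref{large}. These two bounds imply \eqref{all}, because $m^\alpha>2$ forces $1/\alpha<\log m/\log2\le2\Lambda$. \qed

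\section{Discussions Concerning the Original Analysis}\label{app:compare}

First, the inequality between the two ends of \eqref{chain} is the key inequality of \cite[Appendix A]{LGH}. There it is reduced to the nonnegativity of $a_\alpha t^\alpha+a_\alpha^2(t-1)^{2\alpha}-a_\alpha^2(t+1)^{2\alpha}$. The initial value and the derivative of this function are estimated on each range of $\alpha$, and the indices $t\le17$ are treated separately. The growth of $B_t$ is then established in \cite[Appendix D]{LGH} by an integral comparison and an $\alpha$-dependent threshold. Inserting $\alpha_t/3$ between the two ends replaces both arguments. All that remains of the numerical work is to bound $a_\alpha$ and $\alpha_{17}$.

Second, the original cost analysis estimates two sums according to the relative sizes of $n$, $1/\epsilon$ and $\epsilon^{-1/(1+\alpha)}$, and has a separate proof for $\alpha=0$. Inequality \eqref{sum} covers these cases at once.

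Third, the original one-step estimate splits $\langle\nabla f(x),x-x^*\rangle$ into three terms and treats $l$ afterwards. With the model $M$, the two parts of $F$ stay together, and the variance is offset by the gap $F(w)-M(w)$ left in \eqref{upper}.

Finally, the proof of \cite[Lemma 2]{LGH} uses the equality $b^{-2}\E\|\sum_{j\in J_t}X_j\|^2=(bn)^{-1}\sum_j\|X_j\|^2$ for the uncentered vectors $X_j$. It fails when $b>1$ and all $X_j$ equal the same nonzero vector. The statement of that lemma is correct, as the centered computation in Appendix \ref{app:var} shows.

\end{document}
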